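# Uniform stability of non-convex noisy gradient dynamics through the choice of the diffusion factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of the SDE $dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t$ depends on $\Sigma_S$ only through $\Sigma_S\Sigma_S^\top$. The distance between two runs that share a Brownian motion depends on the factor $\Sigma_S$ itself. We ask how small the choice of factor can make this distance on adjacent datasets of size $n$. For $\ell_2$-regularized non-convex losses and uniformly non-degenerate noise, we construct a factor that keeps it $O(\log n/n)$ for all time, at every learning rate. For Langevin dynamics in dimension $d\ge5$ we determine the worst-case trade-off. State-independent factors leave a distance of order one, while the best factor with a large Lipschitz constant $L$ gives $n^{-1+\Theta(L^{-2})}$. A Lipschitz constant of order $\sqrt{\log n}$ is necessary and sufficient for the rate $1/n$.

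**Keywords:** Algorithmic stability; synchronous coupling; stochastic flows; non-convex losses.
**AMS Subject Classification 2010:** 60H10, 37H15, 90C31.

## 1 Introduction

A randomized learning algorithm is usually shown to be stable [5] by running it on two adjacent datasets with the same randomness, as Hardt, Recht and Singer did for SGD [12]. Morlando [17] does this for the diffusion model of SGD [16], whose noise depends on the state and on the dataset. The resulting contraction rate is $\kappa=\mu-\frac12\eta L_\Sigma^2$, where $\mu$ is the convexity constant of the risk and $L_\Sigma$ is the Lipschitz constant of $\Sigma_S$. That bound favors a small $L_\Sigma$ and is uniform in time only under strong convexity. The dissipative non-convex case is left open in [17], with the expectation that it requires a non-synchronous coupling. The same paper uses two factors of the gradient covariance, and notes in its Remark 3 that the factor affects stability but not the law of a run. This suggests the question studied here:

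> *How stable can the synchronous coupling be made when the factor is chosen freely, and how large must $L_\Sigma$ then be?*

One body of earlier work obtains time-uniform estimates from couplings designed for a given pair of processes. Eberle [7] combines reflection coupling with concave functions of the distance. Eberle and Zimmer [8] construct sticky couplings of diffusions with different drifts, and Darshan, Eberle and Stoltz [6] compare these with synchronous coupling in sensitivity analysis. Farghly and Rebeschini [9] derive time-independent generalization bounds for Langevin dynamics from reflection coupling, and Huh and Rebeschini [14] allow state-dependent noise under uniform dissipativity. In a reflection or sticky coupling, the noise of one run is computed from the position of the other. Stability in the sense of [17] asks for more: each run must be a function of its own dataset and the common Brownian path.

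Another body of work concerns stochastic flows. It is classical that flows with the same one-point motion can have different Lyapunov exponents [1, 2, 15]. Flandoli, Gess and Scheutzow [10] give conditions under which a common noise synchronizes solutions started at different points. The work closest in spirit to ours is that of Gess, Gvalani and Hu [11]. They show, for a Langevin equation on the circle, that the principal square root of the covariance can fail to synchronize, and they use the choice of factor to obtain synchronization. Our problem involves two different equations and requires a rate in their mismatch.

We prove three results, which to our knowledge are new.

1. Every bounded, Lipschitz, uniformly non-degenerate covariance has an explicit factor for which the synchronous coupling is stable uniformly in time, without convexity and at any learning rate (Theorem 1). The rate is $O(\log n/n)$ for gradient noise, and $O(1/n)$ if the covariance does not depend on the dataset.
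2. There is a smooth loss with identity gradient covariance for which every state-independent factor leaves adjacent runs at distance of order one (Theorem 2(i)). Both factors of [17] are state-independent for this loss.
3. For the same loss, the best $L$-Lipschitz factor has stability $n^{-1+\Theta(L^{-2})}$ (Theorem 2(ii) and Corollary 2). So without convexity a *large* $L_\Sigma$ can be necessary.

The upper bound borrows the splitting of the covariance from Priola and Wang [18], and concave functions of an $\ell_1$ distance from [7]. Each coordinate is driven by a smooth one-dimensional flow of the type studied by Harris [13]. The lower bounds use correctors from periodic homogenization [3], and the computation that makes isotropic potential flows unstable for $d\ge5$ [2, 15]. The bounds match for Langevin dynamics. A gap remains for general covariances, as described in Section 4.

## 2 Setting and assumptions

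Let $S=(z_1,\dots,z_n)\in\mathscr Z^n$. The loss is $l(w,z)=l_0(w,z)+\frac{\mu_0}2\|w\|^2$ on $\mathbb R^d$, and $\hat R_S=\frac1n\sum_jl(\cdot,z_j)$. Datasets are adjacent if they differ in one sample.

We are given a family $\mathscr S\subseteq\mathscr Z^n$ and a covariance $A_S(w)$ for each $S\in\mathscr S$. A *factor* is a family of Lipschitz maps $\Sigma_S:\mathbb R^d\to\mathbb R^{d\times m}$ with $\Sigma_S\Sigma_S^\top=A_S$. It defines the dynamics
$$dw_t=-\nabla\hat R_S(w_t)\,dt+\sqrt\eta\,\Sigma_S(w_t)\,dB_t.\tag{1}$$
We write $L_\Sigma$ for its Lipschitz constant in the Frobenius norm, and $\varsigma_n$ for the supremum of $\|\Sigma_S(w)-\Sigma_{S'}(w)\|_F$ over $w$ and adjacent $S,S'\in\mathscr S$.

The drift of an Itô process $X$ is denoted by $\mathcal A[X]$. All stochastic integrals below are martingales, because their integrands grow at most polynomially in solutions of (1). Positive constants $c,C$ may change from line to line.

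### 2.1 Assumptions

**Assumption 1.** The following hold, with $\mu_0,\rho,\ell_0,\lambda,\bar\lambda,K$ independent of $n$.

- **(H1) Loss.** $\mu_0>0$, $\|\nabla_wl_0\|\le\rho$, and $\nabla_wl_0(\cdot,z)$ is $\ell_0$-Lipschitz.
- **(H2) Covariance.** For $S\in\mathscr S$, $0\prec2\lambda I\preceq A_S\preceq\bar\lambda I$ and $\|A_S(w)-A_S(w')\|_F\le K\|w-w'\|$.
- **(H3) Sensitivity.** For adjacent $S,S'\in\mathscr S$, $\sup_w\|A_S(w)-A_{S'}(w)\|_F\le\nu_n$.

**Remark 1 (Examples).** Let $C_S(w)$ be the empirical covariance of the gradients $\nabla_wl_0(w,z_j)$, and let $b$ be the batch size. By [17, Proposition 1(ii) and its proof], $A_S=C_S/b$ has $K\le4\rho\ell_0/b$ and $\nu_n\le10\rho^2/(bn)$. It therefore satisfies (H2)–(H3) on the family of datasets with $C_S/b\succeq2\lambda I$. With injected noise, $A_S=C_S/b+2\lambda I$, one can take $\mathscr S=\mathscr Z^n$. Langevin dynamics is the case $A_S\equiv I$, where $K=\nu_n=0$.

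**Definition 1.** Let $w_t,w'_t$ solve (1) on $S,S'$ with the same $B$, starting at the origin. The time-uniform version of the stability in [17, Definition 1] is
$$\beta_n(\Sigma)=\sup_{S,S'\in\mathscr S\text{ adjacent}}\ \sup_{t\ge0}\ \mathbb E\sup_z|l_0(w_t,z)-l_0(w'_t,z)|.$$

### 2.2 A stable factor

Let $N$ be a power of two and let $r_*\ge1$. Define a curve on the unit sphere by
$$\gamma_N(x)=c_N\Big(4^{-j}\cos\frac{8^jx}{r_*},\ 4^{-j}\sin\frac{8^jx}{r_*}\Big)_{0\le j\le\log_2N},\qquad c_N^{-2}=\sum_j16^{-j}\in[1,\tfrac{16}{15}].$$
Let $E(w)$ be the block-diagonal matrix with the $d$ row blocks $\gamma_N(w^1)^\top,\dots,\gamma_N(w^d)^\top$. Set
$$\Sigma^N_S(w)=\big[\,G_S(w),\ \sqrt\lambda\,E(w)\,\big],\qquad G_S=(A_S-\lambda I)^{1/2}.\tag{2}$$

**Proposition 1.** *(i) $\Sigma^N$ is a factor, with $L_\Sigma\le K/(2\sqrt\lambda)+2\sqrt\lambda N$ and $\varsigma_n\le\nu_n/(2\sqrt\lambda)$.*

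*(ii) Put $Q(r)=\min(N^2r^2,r^{4/3})$. Then $\|\gamma_N(x)-\gamma_N(x')\|^2=q(x-x')$, where, with absolute constants,*
$$q(x)\le\min\{4,\ CQ(|x|)\}\quad\text{for all }x,\qquad q(x)\ge c\,r_*^{-2}Q(|x|)\quad\text{for }|x|\le r_*.$$

*Proof.* With $y=|x|/r_*$,
$$q(x)=4c_N^2\sum_j16^{-j}\sin^2(8^jy/2)\le\sum_j\min(4^jy^2,\ 4\cdot16^{-j}).$$
The last sum is at most $\frac43N^2y^2$. Splitting it where $8^jy$ crosses $1$ shows that it is also at most $Cy^{4/3}$.

For $y\le1$, take the largest admissible $j$ with $8^jy\le1$. The corresponding term of $q$ is at least $c4^jy^2$, and either $4^j=N^2$ or $4^j>y^{-2/3}/4$. This proves (ii), and shows that $E$ is $2N$-Lipschitz.

Part (i) now follows from $EE^\top=I$ and the inequality $\|X^{1/2}-Y^{1/2}\|_F\le\|X-Y\|_F/(2\sqrt\lambda)$ for $X,Y\succeq\lambda I$ [4, Ch. VII]. $\square$

**Theorem 1 (Time-uniform stability without convexity).** *Assume (H1)–(H2). There are $r_*,C_0,C,c$, depending only on $d,\eta,\mu_0,\rho,\ell_0,\lambda,\bar\lambda,K$, with the following property. Put*
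$$\theta=C_0/N^2\ \text{ if }K=0,\qquad\theta=C_0/N\ \text{ if }K>0,$$
*and suppose that $\theta\le\frac12$. For any $S,S'\in\mathscr S$ let*
$$\delta=\sup_w\|\nabla\hat R_S-\nabla\hat R_{S'}\|,\qquad\nu=\sup_w\|A_S-A_{S'}\|_F,$$
*and let $\xi\in(0,1]$ satisfy $\xi\ge\delta+N\nu$. Then the solutions of (1) with the factor (2), the same $B$, and deterministic initial points at distance $r_0$ satisfy*
$$\mathbb E\|w_t-w'_t\|\le Ce^{-ct}\big(r_0+r_0^{1-\theta}\big)+C\xi^{1-\theta}\qquad(t\ge0).\tag{3}$$

*Proof.* Put $\Delta=w'-w$, $r=\|\Delta\|$ and $D=G_{S'}(w')-G_S(w)$. The covariation rate of $\Delta$ is $\eta DD^\top+\eta\lambda\operatorname{diag}(q(\Delta_k))$, and
$$\|\mathcal A[\Delta]\|\le Cr+\delta,\qquad\|\mathcal A[\Delta]+\mu_0\Delta\|\le2\rho,\qquad\|D\|_F\le C\min(1,Kr+\nu).\tag{4}$$

*Step 1: a smoothed $\ell_1$ norm.* Let $k_0=\mathbf 1_{K>0}$ and $\varepsilon=\xi/N^2$, so that $\nu^2/\varepsilon\le\xi$. For $x\in\mathbb R^d$ with $\|x\|=r$, define
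$$s(x)^2=\varepsilon^2+k_0\frac{r^2}{N^2}+\frac{r^3}{1+r},\qquad\Phi_j=(x_j^2+s^2)^{1/2},\qquad\Phi=\sum_{j=1}^d\Phi_j.$$
The function $P_0=s^2-\varepsilon^2$ is $C^2$ and radially increasing. It satisfies $P_0\le2r^2$, $\|\nabla P_0\|\le CP_0/r$ and $\|\nabla^2P_0\|\le CP_0/r^2$. Hence $\|\nabla s\|\le C\min(1,s/r)$ and $\|\nabla^2s\|\le C\min(1/s,s/r^2)$. It follows that
$$\max(r,\varepsilon)\le\Phi\le C(r+\varepsilon),\qquad\|\nabla\Phi\|\le C,\qquad\|\nabla^2\Phi\|\le C/s.\tag{5}$$
Since $\partial_ks$ has the sign of $x_k$, we also have
$$x_k\,\partial_k\Phi\ge x_k^2/\Phi_k.\tag{6}$$

Put $H(y)=Q(y)/y=\min(N^2y,y^{1/3})$. We claim that
$$\sum_kq(x_k)\,\partial_k^2\Phi\le CH(s).\tag{7}$$
For $r\le s$ this follows from (5). For $r>s$, the identity
$$\partial_k^2\Phi_j=\frac{(s\mathbf 1_{j=k}-x_j\partial_ks)^2}{\Phi_j^3}+\frac s{\Phi_j}\,\partial_k^2s$$
gives $\partial_k^2\Phi\le2s^2/\Phi_k^3+Cs/r^2$. Since $Q$ is increasing and $Q(y)/y^2$ is non-increasing, $q(x_k)\le C\min(\Phi_k^2,r^2)\,Q(s)/s^2$. Multiplying these bounds proves (7).

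*Step 2: large distances.* From now on $\Phi$ and $s$ are evaluated at $\Delta$. If $r\ge1$, then $s^2\ge\frac12$, and (6) gives $\langle\Delta,\nabla\Phi\rangle\ge r^2/\Phi\ge c\Phi$. By (4), (5) and $q\le4$, we get $\mathcal A[\Phi]\le-c\Phi+C$, with constants independent of $r_*$ and $N$. We can therefore fix $r_*$ so large that
$$\mathcal A[\Phi]\le-c\Phi\qquad\text{whenever }\Phi\ge r_*/2.\tag{8}$$

*Step 3: small distances.* Suppose that $\Phi\le r_*$, so that $r\le r_*$. By (4), (5) and (7),
$$\mathcal A[\Phi]\le C\big(r+\delta+(K^2r^2+\nu^2)/s+H(s)\big).$$
Here $s$ is comparable to $\varepsilon+k_0r/N+r^{3/2}$. The function $H$ is increasing and subadditive, $H(\varepsilon)\le\xi$, and $H(r/N)\le\min(Nr,r^{1/2})$. Consequently
$$\mathcal A[\Phi]+\Phi\le C\xi+Cg(r),\qquad g(r)=r+k_0\min(Nr,r^{1/2})+\min(N^2r^{3/2},r^{1/2}).$$
If $r\le\varepsilon$, then $g(r)\le3\xi$.

If $r>\varepsilon$, then $\Phi$ is comparable to $r$. Applying (6) and Proposition 1(ii) to the largest coordinate of $\Delta$ shows that the quadratic variation rate $\mathcal V$ of $\Phi$ satisfies
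$$\mathcal V\ge\eta\lambda\sum_kq(\Delta_k)(\partial_k\Phi)^2\ge cQ(r).$$
Considering $r\le N^{-3}$ and $r>N^{-3}$ separately gives
$$g(r)/Q(r)\le C\big(\theta_0/r+r^{-5/6}\big),\qquad\theta_0=N^{-2}+k_0N^{-1}.$$
Thus there is a constant $M$ such that, whenever $\Phi\le r_*$,
$$\mathcal A[\Phi]\le-\Phi+C\xi+\tfrac12M\big(\theta_0/\Phi+\Phi^{-5/6}\big)\mathcal V.\tag{9}$$

*Step 4: a concave transform.* Take $C_0=2M$, so that $M\theta_0\le\theta$. Let $\zeta(y)$ be $M(\theta_0/y+y^{-5/6})$ multiplied by a continuous cutoff with values in $[0,1]$, equal to $1$ on $(0,r_*/2]$ and to $0$ on $[r_*,\infty)$. Define $f$ by $f(0)=0$ and $f'(y)=\exp\int_y^\infty\zeta$.

Since $y^{-5/6}$ is integrable at zero, $1\le f'(u)/f'(y)\le C(y/u)^\theta$ for $u\le y$. Therefore
$$y\le f(y)\le Cyf'(y),\qquad f'(y)\le C(1+y^{-\theta}).$$
Itô's formula, (8) and (9) give
$$\mathcal A[f(\Phi)]=f'(\Phi)\big(\mathcal A[\Phi]-\tfrac12\zeta(\Phi)\mathcal V\big)\le-cf(\Phi)+C\xi f'(\varepsilon).$$
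Moreover $f'(\varepsilon)\le CN^{2\theta}\xi^{-\theta}\le C\xi^{-\theta}$, because $\theta\log N\le C_0$. At time zero, $f(\Phi)\le C(r_0+r_0^{1-\theta}+\xi^{1-\theta})$. Taking expectations, integrating and using $r\le f(\Phi)$ proves (3). $\square$

**Remark 2 (Non-degeneracy cannot be dropped).** Let $d=1$, $\mu_0=\frac12$, $l_0(w,z)=\cos w-zw$ with $|z|\le1$, and $A_S=C_S$. On $S=(0,\dots,0)$ the solution stays at the origin. On $S'=(1,0,\dots,0)$ its invariant law concentrates, as $n\to\infty$, near the two nonzero minimizers of $\cos w+w^2/4$. No factor is stable uniformly in time.

### 2.3 Lower bounds

**Theorem 2 (A large Lipschitz constant is necessary).** *Let $d\ge5$, $\eta>0$ and $\mathscr Z=\{z\in\mathbb R^d:\|z\|\le2\sqrt d\}$. There are a trigonometric polynomial $U$ and constants $\mu_0,c>0$ such that the loss*
$$l_0(w,z)=U(w)-\langle z,w\rangle$$
*has the following property. For every sufficiently large multiple $n$ of $2d$ there are adjacent $S,S'$ with $C_S=C_{S'}=I$. Let $\Sigma_S,\Sigma_{S'}$ be any factors of $I$, with any common number of columns, and put $\beta=\sup_t\mathbb E\|w_t-w'_t\|$ for the runs of Definition 1.*

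*(i) If $\Sigma_S$ and $\Sigma_{S'}$ do not depend on $w$, then $\beta\ge c$.*

*(ii) If both are $L$-Lipschitz and $\sup_w\|\Sigma_S-\Sigma_{S'}\|_F\le n^{-1/3}$, then $\beta\ge c\,n^{-1+c/(1+L^2)}$.*

We first choose the potential, and then coordinates in which the drift is nearly constant. A bar denotes the average over a period. For a symmetric $3$-tensor $\Theta$, the contractions $\Theta[y]$ and $\Theta[y,y]$ are a matrix and a vector.

**Lemma 1.** *For $d\ge5$ there are a trigonometric polynomial $W$ and $c>0$ such that $\Theta=\nabla^3W$ has the following properties.*

*(a) $\overline{\|\Theta[y]\|_F^2-2\|\Theta[y,y]\|^2}\ge c\|y\|^2$ for $\|y\|\le1$.*

*(b) For every $x$ and every unit vector $u$, there is a unit vector $y\perp u$ with $|\Theta(x)[u,y,y]|\ge c$.*

*Proof.* It suffices to check (a) for unit $y$. Let $W=\sum_kc_k\cos\langle k,x\rangle$ with pairwise non-parallel $k\in\mathbb Z^d$, and put $\hat k=k/\|k\|$. The average in (a) equals
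$$\tfrac12\sum_kc_k^2\|k\|^6\big(\langle\hat k,y\rangle^2-2\langle\hat k,y\rangle^4\big).$$
The directions $\hat k$ are dense. This sum can therefore approximate, uniformly in $y$, the spherical mean
$$\frac1d-\frac6{d(d+2)}=\frac{d-4}{d(d+2)}>0.$$
So (a) holds on a nonempty open subset of the space $\mathcal P$ of trigonometric polynomials of degree at most $p_0$, for some $p_0\ge3$.

For fixed $(x,u)$, the linear map $W\mapsto\nabla^3W(x)[u]|_{u^\perp\times u^\perp}$ sends $\mathcal P$ onto the symmetric forms on $u^\perp$. Indeed, products of three functions $\sin(w^k-x^k)$ generate all third derivatives at $x$. Hence the triples $(W,x,u)\in\mathcal P\times\mathbb T^d\times\mathbb S^{d-1}$ at which this form vanishes make up a manifold of dimension
$$\dim\mathcal P+2d-1-\tfrac12d(d-1)<\dim\mathcal P.$$
Its projection to $\mathcal P$ has measure zero. Every $W$ outside this projection satisfies (b), by compactness. $\square$

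Fix this $W$. For a small $a>0$ put
$$\mathcal D=\tfrac12\sum_k\partial_k^2,\qquad U=a\mathcal DW,\qquad\mu_0=a^4,\qquad v(x)=\mu_0x,\qquad\Lambda(x)=a+\|v(x)\|,$$
and let $\mathcal L=\mathcal D-(\nabla U+v)\cdot\nabla$. Until stated otherwise, constants depend only on $d$ and $W$.

**Lemma 2.** *For small $a$ there is a smooth map $\chi:\mathbb R^d\to\mathbb R^d$ with*
$$\begin{gathered}\|\nabla\chi-I\|\le Ca\le\tfrac14,\qquad\|\nabla^2\chi-a\Theta\|\le Ca\min(1,\Lambda),\\ \|\mathcal L\chi\|\le C(1+\Lambda),\qquad\|\nabla\mathcal L\chi\|\le Ca\Lambda^2.\end{gathered}\tag{10}$$
*For $0\le\delta\le a^2$, the diffusion with generator $\mathcal L+\delta\partial_1$ started at $0$ satisfies $\sup_t\mu_0\mathbb E\|x_t\|^2\le C$.*

*Proof.* The operator $\mathcal D$ is invertible on trigonometric polynomials of mean zero. Put $g_0=\nabla^2W\,\nabla\mathcal DW$, $\psi_0=\mathcal D^{-1}(g_0-\bar g_0)$ and $\psi_j=\mathcal D^{-1}\partial_j\nabla W$. Define
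$$\chi_1=x+a\nabla W,\qquad\chi=\chi_1+a^2\psi_0+a\sum_{j=1}^d\sin(v_j)\,\psi_j.$$
The first two bounds in (10) are immediate. Direct computation gives $\mathcal L\chi_1=-v-a^2g_0-a\nabla^2W\,v$ and
$$\begin{aligned}\mathcal L\chi={}&-v-a^2\bar g_0-a\sum_j(v_j-\sin v_j)\,\partial_j\nabla W\\&-\Big(a^2\nabla\psi_0+a\sum_j\sin(v_j)\nabla\psi_j\Big)(\nabla U+v)+a\mu_0\mathcal R.\end{aligned}$$
Here $\mathcal R$ collects the terms in which some $\sin v_j$ is differentiated, and both $\mathcal R$ and $\nabla\mathcal R$ are $O(1+\|v\|)$. The last two bounds in (10) follow from $|v_j-\sin v_j|\le\min(2|v_j|,v_j^2)$ and $\mu_0(1+\|v\|)\le Ca\Lambda^2$.

Finally, $(\mathcal L+\delta\partial_1)\chi_1=-\mu_0\chi_1+O(\sqrt{\mu_0}+a\mu_0\|\chi_1\|)$. Hence $(\mathcal L+\delta\partial_1)\|\chi_1\|^2\le C-\mu_0\|\chi_1\|^2$, which gives the moment bound. $\square$

*Proof of Theorem 2.* Step 0 is common to both parts. Steps 1–2 prove (i), and Steps 3–5 prove (ii).

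*Step 0: the datasets and the difference process.* Let $S$ contain equally many copies of each of the points $\pm\sqrt d\,e_k$, with $z_1=-\sqrt d\,e_1$. Its mean is zero and $C_S=I$. Form $S'$ by reflecting $z_1$ through the mean of the other samples, so that $z_1'=\frac{n+1}{n-1}\sqrt d\,e_1$. This preserves the covariance and moves the mean by $2\sqrt d\,e_1/(n-1)$.

For general $\eta$ we use the potential $\eta U(w/\sqrt\eta)$ and rescale $w$ by $\sqrt\eta$. This changes $L$ and the drift mismatch by constant factors. We may thus assume that $\eta=1$ and that the runs have generators $\mathcal L$ and $\mathcal L+\delta\partial_1$, with $\delta\asymp1/n$. We take $n$ so large that $\delta\le a^2$.

Write $\Lambda=\Lambda(w)$, $v=v(w)$, and
$$\begin{gathered}\Delta=w'-w,\qquad Y=\chi(w')-\chi(w),\qquad r=\|Y\|,\\ J=\nabla\chi(w),\quad J'=\nabla\chi(w'),\quad\sigma=\Sigma_S(w),\quad\sigma'=\Sigma_{S'}(w').\end{gathered}$$
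Then
$$dY=\big(\mathcal L\chi(w')-\mathcal L\chi(w)+\delta J'e_1\big)\,dt+D\,dB,\qquad D=J'\sigma'-J\sigma.\tag{11}$$
By (10), $\Delta=Y+O(ar)$ and
$$J'-J=a\Theta(w)[Y]+O\big(ar\min(1,\Lambda+\|\Delta\|)\big).\tag{12}$$

*Step 1: an averaged generator.* Suppose that $\sigma,\sigma'$ are constant. Put
$$\varepsilon=\frac\delta{a^2}+\frac{\|\sigma'-\sigma\|_F}a,\qquad Z=\frac Y\varepsilon,\qquad p=\frac\delta{a^2\varepsilon},\qquad\Xi=\frac{\sigma'-\sigma}{a\varepsilon},$$
so that $p+\|\Xi\|_F=1$. For functions $F$ of $z\in\mathbb R^d$ define
$$\mathcal G_xF=p\,\partial_1F+\tfrac12\operatorname{tr}\big(\Gamma^\top\nabla^2F\,\Gamma\big),\qquad\Gamma=\Xi+\Theta(x)[z]\,\sigma,$$
and let $\bar{\mathcal G}$ be the average of $\mathcal G_x$ over $x$. The cross terms between $\Xi$ and $\Theta$ vanish in this average, because $\bar\Theta=0$.

For $M\ge1$ let $f=(\|z\|^2+M^2)^{1/2}$ and $y=z/f$. Then $\nabla^2\log f=(I-2yy^\top)/f^2$. Using Lemma 1(a), we obtain, with constants independent of $M$,
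$$\bar{\mathcal G}\log f\ge c\|y\|^2-\frac{p\|y\|}f+\frac{\|\Xi\|_F^2(1-2\|y\|^2)}{2f^2},\qquad\bar{\mathcal G}y_1\ge\frac pf-C\|y\|^2-C\frac{\|\Xi\|_F^2}{f^2}.$$
Note that $p\|y\|/f\le\frac c4\|y\|^2+p/(cMf)$. Choose $\vartheta>0$ small and then $M$ large, both independent of $a$. Then $F=\log f+\vartheta y_1$ satisfies
$$\bar{\mathcal G}F\ge\frac c4\|y\|^2+\frac{\vartheta p}{2f}+\frac{\|\Xi\|_F^2}{4f^2}\ge c_1>0.\tag{13}$$
The last inequality uses $p+\|\Xi\|_F=1$ and $\|y\|^2+M^2/f^2=1$.

*Step 2: proof of (i).* We have $\|\nabla^kF\|\le Cf^{-k}$ for $1\le k\le4$. The corrector $\phi(x,z)=\mathcal D_x^{-1}(\bar{\mathcal G}F-\mathcal G_xF)$ is a trigonometric polynomial of bounded degree in $x$. It therefore satisfies $\|\nabla_x^j\nabla_z^k\phi\|\le Cf^{-k}$ for $j+k\le2$.

Put $\Lambda_*=\max(\Lambda(w),\Lambda(w'))$. By (10)–(12), the drift of $Z$ is $a^2pe_1+O(a\Lambda_*^2f)$, and its diffusion matrix is
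$$a\Gamma(w,Z)+O\big(af\min(1,\Lambda+\|\Delta\|)\big)=O(af).$$
Itô's formula now gives
$$\mathcal A[F(Z)]=a^2\mathcal G_wF(Z)+O(a\Lambda_*^2+a^2\|\Delta\|),\qquad\mathcal A[a^2\phi(w,Z)]=a^2\mathcal D_x\phi+O(a\Lambda_*^2).$$
By (13), the process $X=F(Z)+a^2\phi(w,Z)$ has drift at least $c_1a^2-Ca\Lambda_*^2-Ca^2\|\Delta\|$.

Lemma 2 gives $\mathbb E\Lambda_*^2\le Ca^2$, and shows that $\mathbb EX_t$ is bounded in $t$. Dividing $\mathbb EX_t-X_0$ by $t$ and letting $t\to\infty$ yields $0\ge c_1-Ca-C\beta$. For small $a$ this proves (i).

*Step 3: noise that no factor can remove.* Now let the factors be arbitrary. Put $u=Y/r$, with $u=e_1$ if $r=0$, and set
$$P=I-uu^\top,\qquad\tau=\|PD\|_F,\qquad\omega=\|\sigma'-\sigma\|_F^2.$$
We show that, for some $c_2\in(0,1)$,
$$\tau\ge c_2ar\quad\text{if }\max(\Lambda,\|\Delta\|)\le c_2,\tag{14}$$
and that in all cases
$$\|D\sigma^\top\|\le C(\tau+ar+\omega).\tag{15}$$

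Take $y\perp u$ from Lemma 1(b) at $x=w$. The maps $\sigma^\top$ and $\sigma'^\top$ are isometries, so
$$\tau\ge\|D^\top y\|\ge\big|\,\|J'^\top y\|-\|J^\top y\|\,\big|.$$
By (12), $\|J'^\top y\|^2-\|J^\top y\|^2=2ar\,\Theta(w)[u,y,y]+O(ar(\Lambda+\|\Delta\|))$. This proves (14).

For (15), consider the matrix
$$V=D\sigma^\top J'^\top=J'(\sigma'\sigma^\top-I)J'^\top+(J'-J)J'^\top.$$
The identity $\sigma'\sigma^\top+\sigma\sigma'^\top-2I=-(\sigma'-\sigma)(\sigma'-\sigma)^\top$ gives $\|V+V^\top\|\le C(\omega+ar)$. Also $\|PV\|\le C\tau$. Finally,
$$V=PV+uu^\top VP+(u^\top Vu)\,uu^\top,\qquad VP=(V+V^\top)P-(PV)^\top.$$
Hence $\|V\|\le2\|PV\|+2\|V+V^\top\|$, and (15) follows.

*Step 4: a weighted distance that grows.* Now let $f=(r^2+n^{-4})^{1/2}$ and $h=\exp(-\alpha\mu_0\|w\|^2)$, where $\alpha\in(0,1]$ is chosen below. Then
$$\nabla h=-2\alpha vh,\qquad\mathcal Lh=\big(2\alpha(1+\alpha)\|v\|^2+2\alpha\langle v,\nabla U\rangle-\alpha\mu_0d\big)h.$$
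Write $\mathcal E$ for any term bounded by $C_{a,\alpha}(\|\Delta\|^2+\omega+n^{-2})$. We have
$$h\|\mathcal L\chi(w')-\mathcal L\chi(w)\|\le Ca\Lambda^2hf+\mathcal E,\qquad\frac{h\tau^2}f\ge(c_2^2a^2-a\Lambda^2)\,hf-\mathcal E.\tag{16}$$
The first bound follows from (10): use the bound on $\nabla\mathcal L\chi$ if $\|\Delta\|\le1$, and the bound on $\mathcal L\chi$ otherwise. The second follows from (14) and $r^2/f\ge f-n^{-2}$. If $\Lambda>c_2$ its right side is negative, and if $\|\Delta\|>c_2$ then $f$ is absorbed in $\mathcal E$.

The Hessian of $f$ in $Y$ is at least $P/f$, and the covariation rate of $Y$ and $w$ is $D\sigma^\top$. So (11), (15) and (16) give
$$\mathcal A[hf]\ge h\Big\{\frac{\tau^2}{2f}+f\big(2\alpha\|v\|^2-C\alpha a\|v\|-Ca\Lambda^2\big)-C\alpha\|v\|\tau-\tfrac54\delta\Big\}-\mathcal E.$$
We use the inequalities
$$C\alpha\|v\|\tau\le\frac{\tau^2}{8f}+C'\alpha^2\|v\|^2f,\qquad C\alpha a\|v\|\le\frac{c_2^2a^2}{16}+C'\alpha^2\|v\|^2,$$
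and apply (16) to a further $\tau^2/(8f)$. Fix $\alpha$, independent of $a$, so small that $2C'\alpha\le1$ and $\mathbb Eh^2\ge\frac12$ at all times. The latter is possible by Lemma 2 and Jensen's inequality. Then
$$\mathcal A[hf]\ge h\Big\{\frac{\tau^2}{4f}+(c-Ca)\Lambda^2f\Big\}-\tfrac54\delta-\mathcal E.\tag{17}$$

A linear term corrects the sign of the term in $\delta$. Since $\|v\|h\le Ca^2$ and $\|v\|^2h\le Ca^4$, we have $\|\nabla(h^2)\|\le Ca^2h$ and $|\mathcal L(h^2)|\le Ca^3h$. Hence
$$\mathcal A\big[4h^2\langle e_1,Y\rangle\big]\ge3\delta h^2-Ca\Lambda^2hf-Ca^2h\tau-\mathcal E.\tag{18}$$
Put $\Psi=hf+4h^2\langle e_1,Y\rangle$, so that $|\Psi|\le5hf$. Add (17) and (18), use $Ca^2\tau\le\tau^2/(4f)+C'a^4f$, and fix $a$ small enough for this step and for Step 2. This gives
$$\mathcal A[\Psi]\ge ca^2hf+\delta\big(3h^2-\tfrac54\big)-\mathcal E.$$
From now on constants may depend on $a$ and $\eta$. For every sufficiently small constant $\kappa_1>0$ and almost every $t$,
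$$\frac d{dt}\mathbb E\Psi\ge\kappa_1\mathbb E\Psi+\frac\delta4-C\,\mathbb E\big(\|\Delta\|^2+\omega+n^{-2}\big).\tag{19}$$

*Step 5: proof of (ii).* The hypotheses give $\omega\le2L^2\|\Delta\|^2+2n^{-2/3}$, and we have $\|\mathcal A[\Delta]-\delta e_1\|\le C\|\Delta\|$. Itô's formula for $(\|\Delta\|^2+n^{-2/3})^3$ therefore yields
$$\mathbb E\|\Delta_t\|^6\le n^{-2}e^{C_1(1+L^2)t}\le n^{-11/6}\qquad\text{for }t\le T:=\frac{\log n}{6C_1(1+L^2)}.$$
Integrating the drift of $\Delta$ over $[0,1]$ gives $\beta\ge\delta-C\beta$, so $\beta\ge c/n$. Since $x^2\le n^{-1/6}x+n^{2/3}x^6$ for $x\ge0$, it follows that $\mathbb E\|\Delta_t\|^2\le Cn^{-1/6}\beta$ on $[0,T]$. Itô's formula for $\|\Delta\|^2$ then gives
$$\int_0^T\mathbb E\omega\,dt\le\mathbb E\|\Delta_T\|^2+C\int_0^T\big(\mathbb E\|\Delta_t\|^2+\delta\beta\big)\,dt\le C(1+T)\,n^{-1/6}\beta.$$
Take $\kappa_1\le C_1/2$, so that $e^{\kappa_1T}\le n^{-1/12}$. Integrating (19) from $\Psi_0\ge0$, we find
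$$C\beta\ge\mathbb E\Psi_T\ge\frac\delta{4\kappa_1}\big(e^{\kappa_1T}-1\big)-C(1+\log n)\,n^{-1/12}\beta.$$
Together with $\beta\ge c/n$, this gives $\beta\ge c\,e^{\kappa_1T}/n$, which is (ii). $\square$

## 3 Consequences for stability

**Corollary 1 (Time-uniform rates).** *Let Assumption 1 hold with $\nu_n=O(1/n)$, and let $\eta>0$ be arbitrary.*

*(i) For every fixed $N$ with $\theta\le\frac12$, $\beta_n(\Sigma^N)=O(n^{-1+\theta})$.*

*(ii) Take $N\asymp\log n$, or $N\asymp\sqrt{\log n}$ if $K=0$. Then $\beta_n(\Sigma^N)=O(1/n+N\nu_n)$.*

*In particular, the non-degenerate gradient-covariance diffusion has a factor with $\varsigma_n=O(1/n)$ and $\beta_n=O(\log n/n)$.*

*Proof.* Adjacent datasets have $\delta\le2\rho/n$, and $l_0$ is $\rho$-Lipschitz. For large $n$, apply (3) with $r_0=0$ and $\xi=2\rho/n+N\nu_n$. In case (ii), $\xi^{-\theta}\le Cn^\theta\le C$. $\square$

**Corollary 2 (The optimal trade-off for Langevin dynamics).** *Let $A_S\equiv I$ on $\mathscr Z^n$. Let $\beta_n^*(L)$ be the infimum of $\beta_n(\Sigma)$ over all factors with $L_\Sigma\le L$ and $\varsigma_n\le n^{-1/3}$. For every loss satisfying (H1) there are $L_0,C$ such that, for large $n$,*
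$$\beta_n^*(L)\le C\,n^{-1+C/L^2}\qquad(L\ge L_0).$$
*For the loss and sample sizes of Theorem 2,*
$$\beta_n^*(L)\ge c\,n^{-1+c/(1+L^2)}\qquad(L\ge0).$$
*For that loss, $\beta_n^*(L_n)=O(1/n)$ along these sample sizes if and only if $\liminf L_n/\sqrt{\log n}>0$.*

*Proof.* For the upper bound, use Theorem 1 with $\lambda=\frac12$, $K=\nu=0$, and the largest power of two $N$ such that $\sqrt2N\le L$. For the lower bound, the loss of Theorem 2 satisfies $\sup_z|l_0(w,z)-l_0(w',z)|\ge\|w-w'\|$, so Theorem 2(ii) applies. The last assertion follows from the two bounds. $\square$

**Remark 3 (One coupling for all runs).** Apart from fixed constants, the factor (2) on $S$ uses only $A_S$. A single Brownian path therefore realizes (3) for all pairs of datasets and initial points at once. Taking $S=S'$ and $\xi\downarrow0$ shows that runs from different initial points merge exponentially fast in mean.

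## 4 Discussion and limitations

The estimate of [17] follows the Euclidean distance. That function is convex, so a difference between the two noises can only increase its mean. Under (2), each coordinate of a small difference receives its own multiplicative noise, of intensity comparable to $N$. This noise leaves the mean $\ell_1$ distance unchanged and reduces the moment of order $1-\theta$ at a rate comparable to $\theta N^2$. Any fixed amount of non-convexity is overcome once $\theta N^2$ is large. Theorem 2(ii) shows that no other construction improves this dependence by more than a constant in the worst case.

**Table 1.** Stability under a shared Brownian motion.

| Result | Loss | Noise and factor | Stability |
|---|---|---|---|
| [17], $\kappa>0$ | strongly convex | $L_\Sigma^2<2\mu/\eta$ | $O(1/n+\varsigma_n)$, all times |
| [17], $\kappa<0$ | non-convex | any Lipschitz factor | bound exponential in time |
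| Corollary 1 | (H1) | non-degenerate, $L_\Sigma=O(\log n)$ | $O(1/n+\nu_n\log n)$, all times |
| Theorem 2(i) | (H1), worst case | Langevin, state-independent factor | at least a constant |
| Corollary 2 | (H1), worst case | Langevin, best factor with $L_\Sigma\le L$ | $n^{-1+\Theta(L^{-2})}$ for large $L$ |

The results have the following limitations.

- For state-dependent covariances the exponent in Theorem 1 loses $O(1/L_\Sigma)$, while our lower bound forces only $\Omega(1/L_\Sigma^2)$. We also do not know whether the logarithm multiplying $\nu_n$ is necessary.
- The lower bounds require $d\ge5$. Theorem 2(ii) assumes $\varsigma_n\le n^{-1/3}$, which for large $n$ covers the sensitivities of both factors in [17].
- The constants in Theorem 1 are not optimized. They deteriorate at least exponentially as $d$ grows or $\eta\lambda$ decreases.
- Changing the factor does not change the expected generalization gap. The results concern the joint behavior of runs of the SDE, and make no claim about discrete SGD.

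## Conclusions

For non-convex losses, the factor can decide whether a diffusion is stable under shared noise. With non-degenerate noise, an explicit oscillating factor gives time-uniform stability within a logarithm of $1/n$. For Langevin dynamics, one smooth loss shows the whole range: state-independent factors are unstable, the best $L$-Lipschitz factors give $n^{-1+\Theta(L^{-2})}$, and the rate $1/n$ is reached exactly when $L$ is at least of order $\sqrt{\log n}$.
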